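\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)},leftmargin=*}
\usepackage{times}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\alg}{\texorpdfstring{e-TH$\varepsilon$O POULA}{e-THeO POULA}}
\allowdisplaybreaks

\begin{document}

\title[A short convergence proof for \alg]{A short proof of the non-asymptotic convergence bounds for \alg{} with discontinuous stochastic gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the Wasserstein-1 error bound of Lim, Neufeld, Sabanis, and Zhang for \alg, a tamed Langevin algorithm for non-convex problems whose stochastic gradient may be discontinuous and grow super-linearly. The assumptions and the rate are unchanged, the stepsize range contains the original one, and all constants are explicit. The main observation is that the Gaussian increment of the algorithm smooths a Lipschitz test function enough to make the weak error of one step of size $\lambda$ of order $\lambda^{3/2}$. A telescoping sum then replaces the auxiliary processes, the blockwise estimates, and the Harris-type theorem of the original proof. The same argument recovers the Wasserstein-2 bound and improves the stepsize term in the expected excess risk from $\lambda^{1/4}$ to $\lambda^{1/2}$.
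\end{abstract}
\maketitle

\section{Introduction}

Quantile estimation, CVaR minimization, and the training of ReLU neural networks are standard tasks in finance and insurance. In each of them the sampled gradient has jumps, and after a high-order regularization it also grows faster than linearly. These tasks are instances of the problem
\[
\text{minimize}\quad \R^d\ni\theta\mapsto u(\theta):=\E[U(\theta,X)],
\]
where $X$ represents the data and $u$ need not be convex. For large $\beta>0$, the measure $\pi_\beta(\rmd\theta)\propto e^{-\beta u(\theta)}\rmd\theta$ puts most of its mass near the global minimizers \cite{hwang}. One may therefore minimize $u$ by discretizing the Langevin SDE
\begin{equation}\label{eq:sde}
\rmd Z_t=-h(Z_t)\,\rmd t+\sqrt{2/\beta}\,\rmd B_t,\qquad h:=\nabla u,
\end{equation}
which leaves $\pi_\beta$ invariant. Here $B$ is a $d$-dimensional Brownian motion.

The Euler scheme with a sampled gradient is the SGLD algorithm \cite{wt}. Since Euler schemes can diverge for super-linear drifts \cite{hjk}, tamed variants were developed, among them TUSLA \cite{lovas,tusla} and TH$\varepsilon$O POULA \cite{theo}. Lim, Neufeld, Sabanis, and Zhang \cite{lnsz} extended the latter to discontinuous stochastic gradients and named the result \alg. Their main theorem \cite[Theorem 4.4]{lnsz} states that, after $n$ steps of size $\lambda$, the law of the algorithm is within $O(e^{-C_0\lambda n}+\sqrt\lambda)$ of $\pi_\beta$ in Wasserstein-1 distance.

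In this paper, we reprove that theorem by comparing a single step of the algorithm with a single step of \eqref{eq:sde}. The apparent obstacle is that the gradient noise moves the iterate by an amount of order $\lambda$, whereas a local error of order $\lambda^{3/2}$ is needed. However, this noise is centred, and it is followed by an independent Gaussian increment of size $\sqrt\lambda$. Its effect on a Lipschitz test function is therefore only of order $\lambda^2/\sqrt\lambda$, and no continuity of the sampled gradient is involved. The moment estimates are shortened by a second observation: the tamed step is a step along a dissipative field of linear growth, with a state-dependent stepsize between $\lambda$ and $\sqrt\lambda$. For such a step, the squared $L^p$ norm can be estimated just like a second moment.

We use the following notation. The Euclidean norm and scalar product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. A random vector $Z$ has law $\cL(Z)$, and $\|Z\|_j:=(\E[|Z|^j])^{1/j}$. We write $\mu(\varphi):=\int\varphi\,\rmd\mu$. The Wasserstein distance $W_j(\mu,\nu)$ is the infimum of $\|Z-Z'\|_j$ over all pairs with $\cL(Z)=\mu$ and $\cL(Z')=\nu$. Finally, $V(\theta):=(1+|\theta|^2)^{1/2}$, which is a convex and $1$-Lipschitz function.

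\section{\alg: Setting and definition}

\subsection{Setting}
Let $u:\R^d\to\R$ be continuously differentiable with gradient $h$, and fix $\beta>0$. The data $(X_n)_{n\in\N_0}$ are i.i.d.\ in $\R^m$, and $(\xi_n)_{n\in\N}$ are i.i.d.\ standard Gaussian vectors in $\R^d$. These two sequences and the initial value $\theta_0$ are independent. The stochastic gradient is $H=G+F$, where $G,F:\R^d\times\R^m\to\R^d$ are Borel functions with components $G^{(i)},F^{(i)}$, and
\[
h(\theta)=\E[H(\theta,X_0)],\qquad\theta\in\R^d.
\]

\subsection{Algorithm}
Fix $0<\varepsilon<1$ and an integer $r\geq1$. For a stepsize $\lambda>0$, the algorithm of \cite{lnsz} is
\begin{equation}\label{eq:alg}
\theta_0^\lambda:=\theta_0,\qquad
\theta^\lambda_{n+1}:=\theta_n^\lambda-\lambda H_\lambda(\theta_n^\lambda,X_{n+1})+\sigma\xi_{n+1},\qquad\sigma:=\sqrt{2\lambda/\beta},
\end{equation}
where $H_\lambda:=G_\lambda+F_\lambda$ and, with all functions evaluated at $(\theta,x)$,
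\begin{equation}\label{eq:taming}
G_\lambda^{(i)}:=\frac{G^{(i)}}{1+\sqrt\lambda|G^{(i)}|}\left(1+\frac{\sqrt\lambda}{\varepsilon+|G^{(i)}|}\right),\qquad
F_\lambda:=\frac{F}{1+\sqrt\lambda|\theta|^{2r}}.
\end{equation}
We set $h_\lambda(\theta):=\E[H_\lambda(\theta,X_0)]$.

\section{Non-asymptotic convergence bounds for \alg}\label{sec:main}

\subsection{Assumptions}
Let $1\leq q\leq2r$ and $\rho\geq1$, and put
\[
k:=4r+2,\qquad p:=2k=8r+4.
\]
The following four assumptions are those of \cite{lnsz}, and they are in force throughout. The inequalities are required for all $\theta,\theta'\in\R^d$, $x,x'\in\R^m$, and $1\leq i\leq d$.

\begin{assumption}\label{asm:I}
$\E[|\theta_0|^p]<\infty$ and $\E[|X_0|^{p\rho}]<\infty$.
\end{assumption}

\begin{assumption}\label{asm:G}
For some $L_G>0$ and $K_G>1$,
\begin{align*}
\E[|G(\theta,X_0)-G(\theta',X_0)|]&\leq L_G(1+|\theta|+|\theta'|)^{q-1}|\theta-\theta'|,\\
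|G(\theta,x)|&\leq K_G(1+|x|)^\rho(1+|\theta|)^q.
\end{align*}
\end{assumption}

\begin{assumption}\label{asm:F}
For some $L_F,K_F>0$,
\begin{align*}
|F(\theta,x)-F(\theta',x')|&\leq L_F(1+|x|+|x'|)^{\rho-1}(1+|\theta|+|\theta'|)^{2r}(|\theta-\theta'|+|x-x'|),\\
|F^{(i)}(\theta,x)|&\leq K_F(1+|x|)^\rho(1+|\theta^{(i)}|)(1+|\theta|^{2r}).
\end{align*}
\end{assumption}

\begin{assumption}\label{asm:C}
For some $0\leq\bar r<2r$ and some Borel maps $\mathsf A,\mathsf B:\R^m\to\R^{d\times d}$ with nonnegative quadratic forms,
\begin{align*}
\langle\theta-\theta',F(\theta,x)-F(\theta',x)\rangle
&\geq\langle\theta-\theta',\mathsf A(x)(\theta-\theta')\rangle(|\theta|^{2r}+|\theta'|^{2r})\\
&\quad-\langle\theta-\theta',\mathsf B(x)(\theta-\theta')\rangle(|\theta|^{\bar r}+|\theta'|^{\bar r}).
\end{align*}
As quadratic forms, $\E[\mathsf A(X_0)]$ has smallest eigenvalue $a>0$ and $\E[\mathsf B(X_0)]$ has largest eigenvalue $b\geq0$.
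\end{assumption}

Write $Y:=(1+|X_0|)^\rho$ and $y:=\|Y\|_p\geq1$, and define
\begin{equation}\label{eq:const1}
\begin{gathered}
\Lambda:=2\sqrt d\,(K_F+4^rK_G)y,\qquad L_h:=\max\{1,L_G+L_F\E[(1+2|X_0|)^{\rho-1}]\},\\
L:=\sup_{s\geq0}\Big\{\frac a2(1-s^{2r})+2bs^{\bar r}+L_G(1+2s)^{q-1}\Big\},\qquad K:=\frac{2(L+1)^{3/2}}{\sqrt a}.
\end{gathered}
\end{equation}
The constant $L$ is positive, and it is finite because $\bar r<2r$ and $q-1<2r$. For $0<\lambda\leq1$, the effect of taming is described by the factor
\begin{equation}\label{eq:tau}
\tau(\theta):=\frac{1+|\theta|^{2r}}{1+\sqrt\lambda|\theta|^{2r}},\qquad\text{which satisfies}\qquad1\leq\tau(\theta)\leq\min\{\lambda^{-1/2},V(\theta)^{2r}\}.
\end{equation}
Assumptions \ref{asm:G}--\ref{asm:C} enter the proofs only through the following elementary bounds.

\begin{lemma}\label{lem:drift}
For $\theta,\theta'\in\R^d$ and $0<\lambda\leq1$,
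\begin{gather}
|h(\theta)|\leq\Lambda V(\theta)^{2r+1},\qquad|h(\theta)-h(\theta')|\leq L_h(1+|\theta|+|\theta'|)^{2r}|\theta-\theta'|,\label{eq:h}\\
\langle\theta-\theta',h(\theta)-h(\theta')\rangle\geq\tfrac a8|\theta-\theta'|^4-L|\theta-\theta'|^2\geq|\theta-\theta'|^2-K|\theta-\theta'|,\label{eq:mono}\\
\|H_\lambda(\theta,X_0)\|_p\leq\tau(\theta)(K_Fy|\theta|+\Lambda/2)\leq\Lambda\tau(\theta)V(\theta),\label{eq:growth}\\
2\langle\theta,h_\lambda(\theta)\rangle\geq\tau(\theta)(a|\theta|^2-\Lambda|\theta|-2L),\label{eq:diss}\\
|h(\theta)-h_\lambda(\theta)|\leq\sqrt\lambda\,\Lambda^2V(\theta)^{4r+1}.\label{eq:bias}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{app:drift}.
\end{proof}

\subsection{Main results}
We allow all stepsizes up to
\[
\lambda_*:=\min\left\{1,\ \frac4a,\ \frac{a^2}{16p^2K_F^4y^4}\right\}.
\]
In our notation, the threshold in \cite[Theorem 4.4]{lnsz} is
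\[
\lambda_{\max}=\min\left\{1,\ \frac2a,\ \frac4{a^2},\ \frac{\min\{(a/(2K_F))^2,(a/(2K_F))^{2/(p-1)}\}}{4K_F^2p^2(p-1)^2y^{2p}}\right\},
\]
and $\lambda_{\max}\leq\lambda_*$ because $y\geq1$. The constants in our bounds are
\begin{equation}\label{eq:C}
C_0:=\min\{c/2,a\},\qquad C_1:=c^{-2}(\beta+L_h)(4M)^{2p},\qquad C_2:=C_1R^{(r+1)p},
\end{equation}
where
\begin{equation}\label{eq:const2}
\begin{gathered}
c:=\frac1{2+2e^{\beta K^2}}\leq\frac14,\qquad\gamma:=\sqrt{2(d+p)/\beta},\qquad M:=3e^L(1+K+\Lambda+\gamma),\\
R:=\Big(1+\frac4a\big(\Lambda^2/a+2L+2p(\Lambda+\gamma)^2\big)\Big)^{1/2}.
\end{gathered}
\end{equation}
To treat both Wasserstein distances and the excess risk at once, we measure a function $\varphi:\R^d\to\R$ by
\[
[\varphi]:=\sup_{\theta\neq\theta'}\frac{|\varphi(\theta)-\varphi(\theta')|}{|\theta-\theta'|\,(V(\theta)+V(\theta'))^k}.
\]

\begin{theorem}\label{thm:w1}
Let Assumptions \ref{asm:I}--\ref{asm:C} hold, and let $\beta>0$, $0<\lambda\leq\lambda_*$, and $n\in\N_0$. With the constants \eqref{eq:C},
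\begin{equation}\label{eq:w1}
W_1(\cL(\theta_n^\lambda),\pi_\beta)\leq C_1e^{-C_0\lambda n}(\E[|\theta_0|^{4(2r+1)}]+1)+C_2\sqrt\lambda.
\end{equation}
More generally, the right-hand side bounds $|\E[\varphi(\theta_n^\lambda)]-\pi_\beta(\varphi)|$ for every $\varphi$ with $[\varphi]\leq1$.
\end{theorem}

Suitable choices of $\varphi$ give \cite[Corollary 4.5]{lnsz} and a sharper form of \cite[Theorem 4.6]{lnsz}.

\begin{corollary}\label{cor:w2}
Under the hypotheses of Theorem \ref{thm:w1},
\[
W_2(\cL(\theta_n^\lambda),\pi_\beta)\leq\sqrt{2C_1}\,e^{-C_0\lambda n/2}(\E[|\theta_0|^{4(2r+1)}]+1)^{1/2}+\sqrt{2C_2}\,\lambda^{1/4}.
\]
\end{corollary}

\begin{theorem}\label{thm:risk}
Let $a_h,b_h>0$ be any constants such that $\langle\theta,h(\theta)\rangle\geq a_h|\theta|^2-b_h$ for all $\theta$, for instance $a_h=1/2$ and $b_h=(K+\Lambda)^2/2$. Under the hypotheses of Theorem \ref{thm:w1},
\[
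\E[u(\theta_n^\lambda)]-\inf u\leq\Lambda C_1e^{-C_0\lambda n}(\E[|\theta_0|^{4(2r+1)}]+1)+\Lambda C_2\sqrt\lambda+C_3/\beta,
\]
where, with $R_0:=\max\{\sqrt{b_h/a_h},\sqrt{2d/(\beta L_h)}\}$ and $L_0:=L_h(1+4R_0)^{2r}$,
\[
C_3:=\frac d2\log\left(\frac{eL_0}{a_h}\Big(\frac{\beta b_h}d+1\Big)\right)+\log2.
\]
\end{theorem}

\section{Comparison to existing literature and our contributions}

\subsection{Related work and discussions}
The proof in \cite{lnsz} follows the framework of \cite{chau}, and takes several of its steps from \cite{tusla}. It interpolates the algorithm in continuous time and restarts an auxiliary diffusion from it every $\lfloor1/\lambda\rfloor$ steps. It then bounds the moments of these processes, and compares them in mean square on each block by Gr\"onwall's lemma. The block errors are propagated in a weighted semimetric by the quantitative Harris theorem of \cite{egz}. The moments of the algorithm are obtained from binomial expansions over several pages. We are not aware of another proof of the theorem.

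Related results concern other schemes. Wasserstein-1 bounds for tamed Euler schemes with exact drift are proved in \cite{bmw}, by mixing reflection and synchronous couplings, and in \cite{lmy}, by gradient estimates and one-step errors. The latter is closest to our argument in outline, but has no gradient noise to control. The papers \cite{ln,dsz} rely on a quoted Wasserstein-2 contraction of the diffusion, and \cite{dsz} obtains a dimension-free exponential rate for SGLD with discontinuous gradients of linear growth. In \cite{zc}, block estimates and weighted contraction give first-order accuracy for a different taming, when the mean drift is twice continuously differentiable.

The individual tools that we use are known, although we prove each in the form needed here.
\begin{enumerate}
\item Telescoping along the semigroup is the classical method for weak errors \cite{tt}. It is combined with Wasserstein contraction in \cite{rs,pp}, and our final summation is a variant of \cite[Theorem 3.1]{rs}.
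\item That the injected Gaussian noise masks centred gradient noise is exploited in \cite{dnr} and in the Gaussian convolution inequalities of Paulin and Whalley \cite{pwa}, which \cite{pwb} applies to strongly convex SGLD. The first half of the proof of Lemma \ref{lem:step} is an elementary version of this idea for test functions.
\item The reflection coupling is due to Lindvall and Rogers \cite{lr}. Its use with a concave function of the distance in Lemma \ref{lem:contr} follows Eberle \cite{eberle}.
\item Inequality \eqref{eq:smooth} is the $2$-smoothness of $L^p$, familiar from martingale inequalities \cite{pinelis,rio}.
\item The bound on $\pi_\beta(u)-\inf u$ is the entropy argument of \cite{rrt}, in the localized form of \cite{tusla,lnsz}.
\end{enumerate}

\subsection{Our contributions}
The present paper adds the following to \cite{lnsz}.
\begin{enumerate}
\item The main theorem is reduced to a moment bound, a Lipschitz bound for the semigroup, and a one-step error. The proof needs no interpolation, restarted processes, blocks, or derivatives of the semigroup, and it quotes no ergodicity theorem or functional inequality.
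\item A single estimate gives all three convergence bounds. The stepsize term in the excess risk is of order $\lambda^{1/2}$ instead of $\lambda^{1/4}$.
\item If $\beta$, $y$, and the constants in the assumptions are held fixed, then $C_0$ does not depend on $d$, and $C_1,C_2$ grow polynomially in $d$. In the same regime, the constant $C_0$ of \cite{lnsz} is exponentially small in $d$.
\end{enumerate}
Our constants are chosen for brevity, and we do not claim that they are better for all parameter values. We also do not revisit the separate stepsize range of \cite[Remark 6.2]{lnsz} for data-independent $F$.

\section{Proofs of main theoretical results}\label{sec:proofs}

Besides basic stochastic calculus, the proof of Theorem \ref{thm:w1} uses two classical facts. First, when $h=\nabla u$ is locally Lipschitz and one-sided Lipschitz, as in \eqref{eq:h} and \eqref{eq:mono}, the SDE \eqref{eq:sde} has a unique global strong solution \cite{krylov}. This solution is a Markov process, and $\pi_\beta$ is invariant for it if $e^{-\beta u}$ is integrable \cite[Chapter 5]{bkrs}. Second, for measures with finite first moments, $W_1(\mu,\nu)$ is the supremum of $\mu(\varphi)-\nu(\varphi)$ over $1$-Lipschitz functions $\varphi$ (Kantorovich--Rubinstein duality \cite{villani}).

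Let $Z^\theta$ be the solution of \eqref{eq:sde} started at $\theta$, let $P_t\varphi(\theta):=\E[\varphi(Z_t^\theta)]$, and let $Q$ be the transition operator of the Markov chain \eqref{eq:alg}. Throughout, $0<\lambda\leq\lambda_*$ and $m_0:=\E[|\theta_0|^p]+1$. A standard Gaussian vector $\xi$ satisfies $\E[|\xi|^p]=d(d+2)\cdots(d+p-2)$, so that
\begin{equation}\label{eq:gauss}
\|\sigma\xi\|_p\leq\gamma\sqrt\lambda.
\end{equation}

\subsection{Moment estimates}
We begin with the algorithm.

\begin{lemma}\label{lem:mom}
For $n\in\N_0$, one has $\E[V(\theta_n^\lambda)^p]\leq2^p\big(e^{-a\lambda n}m_0+R^{(r+1)p}\big)$.
\end{lemma}
\begin{proof}
For any $\theta\in\R^d$ and any random vector $\Delta\in L^p$,
\begin{equation}\label{eq:smooth}
\|V(\theta+\Delta)\|_p^2\leq V(\theta)^2+2\langle\theta,\E[\Delta]\rangle+(p-1)\|\Delta\|_p^2.
\end{equation}
Indeed, $g(t):=\E[V(\theta+t\Delta)^p]\geq1$ is a polynomial in $t$, since $p$ is even. The Hessian of $V^p$ has norm at most $p(p-1)V^{p-2}$, so H\"older's inequality gives $g''\leq p(p-1)g^{1-2/p}\|\Delta\|_p^2$. Hence
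\[
(g^{2/p})''\leq\tfrac2p\,g^{2/p-1}g''\leq2(p-1)\|\Delta\|_p^2.
\]
As $(g^{2/p})'(0)=2\langle\theta,\E[\Delta]\rangle$, Taylor's formula proves \eqref{eq:smooth}.

Take $\Delta:=-\lambda H_\lambda(\theta,X_1)+\sigma\xi_1$, and abbreviate $\tau=\tau(\theta)$, $V=V(\theta)$. By \eqref{eq:growth}, \eqref{eq:gauss}, and $\lambda\tau\leq\sqrt\lambda$, we have $\|\Delta\|_p\leq\lambda\tau K_Fy|\theta|+\sqrt\lambda(\Lambda+\gamma)$. Since $\tau\geq1$ and $2p\sqrt\lambda K_F^2y^2\leq a/2$, it follows that
\[
(p-1)\|\Delta\|_p^2\leq\lambda\tau\big(\tfrac a2|\theta|^2+2p(\Lambda+\gamma)^2\big).
\]
Insert this and \eqref{eq:diss} into \eqref{eq:smooth}, and use $\Lambda|\theta|\leq a|\theta|^2/4+\Lambda^2/a$. By the definition of $R$,
\[
\|V(\theta+\Delta)\|_p^2\leq V^2+\frac{a\lambda}4\,\tau\,(R^2-V^2)\leq\Big(1-\frac{a\lambda}4\Big)V^2+\frac{a\lambda}4R^{2r+2}.
\]
The last step uses $\tau\geq1$ if $V\geq R$, and $1\leq\tau\leq R^{2r}$ if $V<R$. Conditioning on $\theta_n^\lambda$ and applying Minkowski's inequality in $L^{p/2}$ gives
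\[
\|V(\theta_{n+1}^\lambda)\|_p^2\leq\Big(1-\frac{a\lambda}4\Big)\|V(\theta_n^\lambda)\|_p^2+\frac{a\lambda}4R^{2r+2}.
\]
Therefore $\|V(\theta_n^\lambda)\|_p^2\leq e^{-a\lambda n/4}\|V(\theta_0)\|_p^2+R^{2r+2}$. Raise this to the power $k\geq4$ and use $\E[V(\theta_0)^p]\leq2^km_0$.
\end{proof}

The moments of the diffusion follow by comparison with a stationary solution.

\begin{lemma}\label{lem:sde}
The measure $\pi_\beta$ is well defined, and $\pi_\beta(V^p)\leq M^p$. For $\theta,\theta'\in\R^d$ and $0\leq t\leq1$,
\[
|Z_t^\theta-Z_t^{\theta'}|\leq e^L|\theta-\theta'|,\qquad\|V(Z_t^\theta)\|_p\leq MV(\theta),\qquad\|V(Z_1^\theta)\|_p\leq M.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:mono} and $|h(0)|\leq\Lambda$,
\begin{equation}\label{eq:hdiss}
\langle\theta,h(\theta)\rangle\geq|\theta|^2-(K+\Lambda)|\theta|\geq\tfrac12|\theta|^2-\tfrac12(K+\Lambda)^2.
\end{equation}
Thus $e^{-\beta u}$ has Gaussian tails. If $\cL(Z_0)=\pi_\beta$, integration by parts gives
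\begin{equation}\label{eq:ibp}
\beta\,\E[|Z_0|^j\langle Z_0,h(Z_0)\rangle]=(d+j)\,\E[|Z_0|^j],\qquad j=0,2,4,\dots
\end{equation}
For $j=p-2$, \eqref{eq:hdiss} and H\"older's inequality yield $\|Z_0\|_p^2\leq(K+\Lambda)^2+\gamma^2$. Hence $z:=\|V(Z_0)\|_p$ satisfies $3e^Lz\leq M$.

Let $Z,Z'$ be two solutions driven by the same Brownian motion. By \eqref{eq:mono}, the differentiable function $s(t):=e^{-2Lt}|Z_t-Z_t'|^2$ satisfies $s'\leq-as^2/4$, so $s(t)\leq\min\{s(0),4/(at)\}$. This proves the first inequality, and also $|Z_1-Z_1'|\leq2e^L/\sqrt a\leq e^LK$. Now let $Z$ be stationary and $Z'=Z^\theta$. Since $V$ is $1$-Lipschitz,
\[
\|V(Z_t^\theta)\|_p\leq z+e^L(V(\theta)+z)\leq MV(\theta),\qquad\|V(Z_1^\theta)\|_p\leq z+e^LK\leq M.\qedhere
\]
\end{proof}

A function with $[\varphi]<\infty$ is bounded by a multiple of $V^{k+1}$. By the two lemmas and the Markov property, all expectations below are therefore finite.

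\subsection{Proofs of main theorems}
We first show that the semigroup damps the seminorm exponentially.

\begin{lemma}\label{lem:contr}
If $[\varphi]\leq1$ and $t\geq0$, then $[P_t\varphi]\leq\Gamma e^{-ct}$, where $\Gamma:=M^{k+1}/c$.
\end{lemma}
\begin{proof}
For $t\leq1$, Lemma \ref{lem:sde} gives
\[
|P_t\varphi(\theta)-P_t\varphi(\theta')|\leq e^L|\theta-\theta'|\big(\|V(Z_t^\theta)\|_p+\|V(Z_t^{\theta'})\|_p\big)^k.
\]
Hence $[P_t\varphi]\leq M^{k+1}\leq\Gamma e^{-ct}$ for $t\leq1$. Moreover, $P_1\varphi$ is globally Lipschitz with constant $2^kM^{k+1}$.

For larger times we couple by reflection. Let $Z=Z^\theta$, and let $Z'$ solve \eqref{eq:sde} from $\theta'\neq\theta$ with $\rmd B_t$ replaced by $(I-2\nu_t\nu_t^\top)\rmd B_t$, where $D_t:=|Z_t-Z_t'|$ and $\nu_t:=(Z_t-Z_t')/D_t$. After the two processes meet, let them coincide. The coefficients of the pair are locally Lipschitz off the diagonal, and by L\'evy's characterization $Z'$ has the law of $Z^{\theta'}$. Before the meeting time, It\^o's formula gives
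\[
\rmd D_t=-\langle\nu_t,h(Z_t)-h(Z_t')\rangle\,\rmd t+\sqrt{8/\beta}\,\langle\nu_t,\rmd B_t\rangle,
\]
and the drift is at most $K-D_t$ by \eqref{eq:mono}. Define $f$ by $f(0)=0$ and $f'(s)=1+e^{\beta K(K-s/2)}$. For $s\geq0$ we have $s\leq f(s)\leq s/(2c)$ and
\[
\tfrac4\beta f''(s)+(K-s)f'(s)=K-s-(K+s)e^{\beta K(K-s/2)}\leq-s/2\leq-cf(s).
\]
Here the first inequality holds because the exponential is at least $1$ for $s\leq2K$, while $K-s\leq-s/2$ for $s\geq2K$. Thus $e^{ct}f(D_t)$ is a nonnegative local supermartingale up to the meeting time, and it vanishes afterwards. By Fatou's lemma,
\[
\E[D_t]\leq\E[f(D_t)]\leq(2c)^{-1}e^{-ct}|\theta-\theta'|.
\]
For $t\geq1$, the function $P_t\varphi=P_{t-1}P_1\varphi$ is therefore Lipschitz with constant $(2c)^{-1}e^{-c(t-1)}2^kM^{k+1}$. The claim follows from $e^c\leq2$ and $V(\theta)+V(\theta')\geq2$.
\end{proof}

The next lemma is the only place where the algorithm is compared with the diffusion.

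\begin{lemma}\label{lem:step}
If $[\psi]\leq1$, then $|Q\psi-P_\lambda\psi|\leq(\beta+L_h)\,\lambda^{3/2}\,(2MV)^p$ on $\R^d$.
\end{lemma}
\begin{proof}
Fix $\theta$ and write $V=V(\theta)$. Take $B$ independent of $X_0$, and set
\[
\xi:=B_\lambda/\sqrt\lambda,\qquad\zeta:=\lambda\big(h_\lambda(\theta)-H_\lambda(\theta,X_0)\big),\qquad S_t:=\theta-\lambda h_\lambda(\theta)+t\zeta+\sigma\xi,\quad0\leq t\leq1.
\]
Then $Q\psi(\theta)=\E[\psi(S_1)]$, and $S_0$ is the same step without gradient noise. The drift in $S_t$ is a convex combination of $-\lambda h_\lambda(\theta)$ and $-\lambda H_\lambda(\theta,X_0)$. So \eqref{eq:tau}, \eqref{eq:growth}, and \eqref{eq:gauss} give
\begin{equation}\label{eq:S}
\|V(S_t)\|_p\leq V+\Lambda V+\gamma\leq MV,\qquad\|\zeta\|_p\leq2\lambda\Lambda V^{2r+1}.
\end{equation}

\emph{Removing the gradient noise.} Differentiating the Gaussian density shows that $v\mapsto\E[\psi(v+\sigma\xi)]$ has gradient $\sigma^{-1}\E[\psi(v+\sigma\xi)\xi]$. Applying this conditionally on $\zeta$, we obtain
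\[
\E[\psi(S_1)-\psi(S_0)]=\frac1\sigma\int_0^1\E[\psi(S_t)\langle\xi,\zeta\rangle]\,\rmd t=\frac1\sigma\int_0^1\E\big[(\psi(S_t)-\psi(S_0))\langle\xi,\zeta\rangle\big]\,\rmd t.
\]
The second equality holds because $\zeta$ is centred and independent of $(S_0,\xi)$. Now
\[
|\psi(S_t)-\psi(S_0)|\leq t|\zeta|(V(S_t)+V(S_0))^k,
\]
and $\|\xi\|_p/\sigma\leq\beta\gamma/(2\sqrt\lambda)$ by \eqref{eq:gauss}. H\"older's inequality with $k+3\leq p$ factors and \eqref{eq:S} yield
\begin{equation}\label{eq:noise}
|\E[\psi(S_1)-\psi(S_0)]|\leq\frac{\|\xi\|_p\|\zeta\|_p^2}{2\sigma}(2MV)^k\leq\beta\lambda^{3/2}\gamma\Lambda^2V^k(2MV)^k\leq\beta\lambda^{3/2}(2MV)^p.
\end{equation}

\emph{Taming and discretization.} Since $S_0$ and $Z_\lambda^\theta$ have the same Brownian increment,
\[
S_0-Z_\lambda^\theta=\lambda\big(h(\theta)-h_\lambda(\theta)\big)+\int_0^\lambda\big(h(Z_s^\theta)-h(\theta)\big)\,\rmd s.
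\]
For $s\leq\lambda$, we use \eqref{eq:h}, Lemma \ref{lem:sde}, and $4(2r+1)=p$ to get
\begin{align*}
\|Z_s^\theta-\theta\|_4&\leq\lambda\Lambda(MV)^{2r+1}+\gamma\sqrt\lambda\leq\sqrt\lambda\,M(MV)^{2r+1},\\
\|h(Z_s^\theta)-h(\theta)\|_2&\leq L_h(2MV)^{2r}\|Z_s^\theta-\theta\|_4\leq\sqrt\lambda\,4^rL_h(MV)^k.
\end{align*}
Together with \eqref{eq:bias} and $L_h\geq1$, this gives $\|S_0-Z_\lambda^\theta\|_2\leq L_h\lambda^{3/2}(2MV)^k$. By the Cauchy--Schwarz inequality and $2k=p$,
\[
|\E[\psi(S_0)]-P_\lambda\psi(\theta)|\leq\|S_0-Z_\lambda^\theta\|_2\,\|V(S_0)+V(Z_\lambda^\theta)\|_p^k\leq L_h\lambda^{3/2}(2MV)^p.
\]
Adding \eqref{eq:noise} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:w1}}]
Let $[\varphi]\leq1$. Telescoping the sequence $j\mapsto\E[P_{(n-j)\lambda}\varphi(\theta_j^\lambda)]$ and using the invariance of $\pi_\beta$, we find
\begin{equation}\label{eq:tele}
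\E[\varphi(\theta_n^\lambda)]-\pi_\beta(\varphi)=\Big(\E[P_{n\lambda}\varphi(\theta_0)]-\pi_\beta(P_{n\lambda}\varphi)\Big)+\sum_{j=0}^{n-1}\E\big[(Q-P_\lambda)P_{(n-1-j)\lambda}\varphi(\theta_j^\lambda)\big].
\end{equation}
By Lemmas \ref{lem:sde} and \ref{lem:contr} and $|\theta-\theta'|\leq V(\theta)+V(\theta')$, the first term has absolute value at most
\[
\Gamma e^{-c\lambda n}\big(\|V(\theta_0)\|_p+M\big)^{k+1}\leq\Gamma e^{-c\lambda n}(2M)^p\,\E[V(\theta_0)^p]\leq\Gamma(4M)^pe^{-C_0\lambda n}m_0.
\]
By Lemmas \ref{lem:step}, \ref{lem:contr}, and \ref{lem:mom}, the sum in \eqref{eq:tele} has absolute value at most
\begin{equation}\label{eq:sum}
\Gamma(4M)^p(\beta+L_h)\sqrt\lambda\ \sum_{j=0}^{n-1}\lambda e^{-c\lambda(n-1-j)}\big(e^{-a\lambda j}m_0+R^{(r+1)p}\big).
\end{equation}
Since $\lambda\leq1$ and $C_0=\min\{c/2,a\}\leq1/8$, we have
\[
e^{-c\lambda(n-1-j)/2}e^{-a\lambda j}\leq e^{-C_0\lambda(n-1)}\leq\frac43e^{-C_0\lambda n},\qquad\sum_{i\geq0}\lambda e^{-c\lambda i/2}\leq1+\frac2c\leq\frac9{4c}.
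\]
Hence the sum over $j$ in \eqref{eq:sum} is at most $(3/c)(e^{-C_0\lambda n}m_0+R^{(r+1)p})$. As $\Gamma(4M)^p(1+3(\beta+L_h)/c)\leq C_1$, we conclude that
\[
|\E[\varphi(\theta_n^\lambda)]-\pi_\beta(\varphi)|\leq C_1e^{-C_0\lambda n}m_0+C_2\sqrt\lambda.
\]
Every $1$-Lipschitz function has $[\varphi]\leq1$, so \eqref{eq:w1} follows by duality.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:w2}}]
The homeomorphism $T(\theta):=|\theta|\theta$ of $\R^d$ satisfies
\[
\tfrac12|\theta-\theta'|^2\leq|T(\theta)-T(\theta')|\leq(|\theta|+|\theta'|)|\theta-\theta'|.
\]
The upper bound is the triangle inequality. The lower bound follows from
\[
2\langle T(\theta)-T(\theta'),\theta-\theta'\rangle=(|\theta|+|\theta'|)\big(|\theta-\theta'|^2+(|\theta|-|\theta'|)^2\big)\geq|\theta-\theta'|^3.
\]
By the lower bound, $W_2(\cL(\theta_n^\lambda),\pi_\beta)^2\leq2W_1(\cL(T(\theta_n^\lambda)),\pi_\beta\circ T^{-1})$. By the upper bound, $[g\circ T]\leq1$ for every $1$-Lipschitz function $g$. Duality and Theorem \ref{thm:w1} therefore bound the last $W_1$ distance by the right-hand side of \eqref{eq:w1}. It remains to take square roots.
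\end{proof}

For the excess risk we also need an estimate that does not involve the algorithm.

\begin{lemma}\label{lem:gibbs}
With $C_3$ as in Theorem \ref{thm:risk}, one has $\pi_\beta(u)-\inf u\leq C_3/\beta$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:gibbs}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:risk}}]
The stated example of $a_h,b_h$ comes from \eqref{eq:hdiss}. By \eqref{eq:h} and the convexity of $V$, we have $[u]\leq\Lambda$. Apply Theorem \ref{thm:w1} to $\varphi=u/\Lambda$ and add the bound of Lemma \ref{lem:gibbs}.
\end{proof}

\appendix
\section{Proof of auxiliary results}

\subsection{Proof of auxiliary results in Section \ref{sec:main}}\label{app:drift}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:drift}}]
We omit the argument $(\theta,X_0)$ and write $\tau=\tau(\theta)$, $V=V(\theta)$. Put $N:=2^{2r-1}K_GY\geq1$. Assumptions \ref{asm:G} and \ref{asm:F} and $q\leq2r$ give
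\begin{equation}\label{eq:GF}
|G|\leq N(1+|\theta|^{2r}),\qquad|F|\leq K_FY(\sqrt d+|\theta|)(1+|\theta|^{2r}).
\end{equation}
Taking expectations here and in the two Lipschitz conditions proves \eqref{eq:h}.

By \eqref{eq:taming}, $G_\lambda^{(i)}$ differs from $G^{(i)}/(1+\sqrt\lambda|G^{(i)}|)$ by at most $\sqrt\lambda$. Since $s\mapsto s/(1+\sqrt\lambda s)$ is increasing and $N\geq1$, we get from \eqref{eq:GF} that
\begin{equation}\label{eq:GFl}
|G_\lambda|\leq\sqrt d\,(N\tau+\sqrt\lambda)\leq\sqrt d\,4^rK_GY\tau,\qquad|F_\lambda|\leq K_FY(\sqrt d+|\theta|)\tau.
\end{equation}
This proves \eqref{eq:growth}. Similarly, $|G^{(i)}-G_\lambda^{(i)}|\leq\sqrt\lambda(|G^{(i)}|^2+1)$ and $|F-F_\lambda|\leq\sqrt\lambda|\theta|^{2r}|F|$, whence
\[
|h(\theta)-h_\lambda(\theta)|\leq\sqrt\lambda\,\E\big[|G|^2+\sqrt d+|\theta|^{2r}|F|\big]\leq\sqrt\lambda\,(\Lambda^2/16+2\Lambda)V^{4r+1}.
\]
As $\Lambda\geq8$, this proves \eqref{eq:bias}.

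Let $\bar F(\theta):=\E[F(\theta,X_0)]$ and $s:=\max\{|\theta|,|\theta'|\}$. By Assumption \ref{asm:C} and the definition of $L$,
\begin{equation}\label{eq:Fbar}
\begin{split}
\langle\theta-\theta',\bar F(\theta)-\bar F(\theta')\rangle&\geq(as^{2r}-2bs^{\bar r})|\theta-\theta'|^2\\
&\geq\Big(\frac a2(1+s^{2r})-L+L_G(1+2s)^{q-1}\Big)|\theta-\theta'|^2.
\end{split}
\end{equation}
By Assumption \ref{asm:G}, the term with $L_G$ absorbs the contribution of $G$ to $\langle\theta-\theta',h(\theta)-h(\theta')\rangle$. Since $1+s^{2r}\geq s^2\geq|\theta-\theta'|^2/4$, the first inequality in \eqref{eq:mono} follows. The second holds because
\[
\max_{t\geq0}\{(L+1)t-at^3/8\}=\sqrt{32/27}\,(L+1)^{3/2}/\sqrt a\leq K.
\]
Finally, take $\theta'=0$ in \eqref{eq:Fbar}. Using $|\bar F(0)|\leq\sqrt dK_Fy$ and $|\theta|^2\leq1+|\theta|^{2r}$, we obtain
\[
\langle\theta,\bar F(\theta)\rangle\geq(1+|\theta|^{2r})\Big(\frac a2|\theta|^2-L-\sqrt dK_Fy|\theta|\Big).
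\]
Divide by $1+\sqrt\lambda|\theta|^{2r}$ and add the bound $\langle\theta,\E[G_\lambda]\rangle\geq-\sqrt d\,4^rK_Gy\tau|\theta|$ from \eqref{eq:GFl}. This gives \eqref{eq:diss}.
\end{proof}

\subsection{Proof of auxiliary results in Section \ref{sec:proofs}}\label{app:gibbs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gibbs}}]
By \eqref{eq:hdiss}, $u$ has a minimizer $\theta^*$, and $h(\theta^*)=0$ forces $|\theta^*|\leq\sqrt{b_h/a_h}\leq R_0$. By \eqref{eq:h}, $u(\theta)-u(\theta^*)\leq L_0|\theta-\theta^*|^2/2$ whenever $|\theta-\theta^*|\leq R_0$. Since $\beta L_0R_0^2\geq2d$, Markov's inequality gives
\[
J:=\int_{\R^d}e^{-\beta(u(\theta)-u(\theta^*))}\rmd\theta\geq\Big(\frac{2\pi}{\beta L_0}\Big)^{d/2}\,\mathbb P\big(|\xi_1|^2\leq\beta L_0R_0^2\big)\geq\frac12\Big(\frac{2\pi}{\beta L_0}\Big)^{d/2}.
\]
By \eqref{eq:ibp} with $j=0$, the second moment of $\pi_\beta$ is at most $(b_h+d/\beta)/a_h$. The differential entropy of $\pi_\beta$ equals $\beta(\pi_\beta(u)-u(\theta^*))+\log J$, and it is at most that of the centred isotropic Gaussian law with the same second moment. Hence
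\[
\beta\big(\pi_\beta(u)-u(\theta^*)\big)\leq\frac d2\log\frac{2\pi e(b_h+d/\beta)}{a_hd}-\log J\leq C_3.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{bmw} J.~Bao, M.~B. Majka, and J.~Wang. Geometric ergodicity of modified Euler schemes for SDEs with super-linearity. arXiv:2412.19377.

\bibitem{bkrs} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner, and S.~V. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, 2015.

\bibitem{chau} N.~H. Chau, \'E.~Moulines, M.~R\'asonyi, S.~Sabanis, and Y.~Zhang. On stochastic gradient Langevin dynamics with dependent data streams: the fully nonconvex case. \emph{SIAM J. Math. Data Sci.}, 3, 2021.

\bibitem{dnr} A.~Das, D.~Nagaraj, and A.~Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. In \emph{Conference on Learning Theory}, 2023.

\bibitem{dsz} Y.~Ding, S.~Sabanis, and Y.~Zhang. Non-asymptotic analysis of SGLD with discontinuous stochastic gradients: a new route to portfolio CVaR minimization. arXiv:2611.00578.

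\bibitem{eberle} A.~Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields}, 166, 2016.

\bibitem{egz} A.~Eberle, A.~Guillin, and R.~Zimmer. Quantitative Harris-type theorems for diffusions and McKean--Vlasov processes. \emph{Trans. Amer. Math. Soc.}, 371, 2019.

\bibitem{hjk} M.~Hutzenthaler, A.~Jentzen, and P.~E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A}, 467, 2011.

\bibitem{hwang} C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. \emph{Ann. Probab.}, 8, 1980.

\bibitem{krylov} N.~V. Krylov. A simple proof of the existence of a solution of It\^o's equation with monotone coefficients. \emph{Theory Probab. Appl.}, 35, 1991.

\bibitem{lmy} X.~Li, Y.~Mo, and H.~Yang. Tamed Euler--Maruyama method for SDEs with non-globally Lipschitz drift and multiplicative noise. arXiv:2505.03104.

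\bibitem{lnsz} D.-Y. Lim, A.~Neufeld, S.~Sabanis, and Y.~Zhang. Langevin dynamics based algorithm e-TH$\varepsilon$O POULA for stochastic optimization problems with discontinuous stochastic gradient. arXiv:2210.13193.

\bibitem{tusla} D.-Y. Lim, A.~Neufeld, S.~Sabanis, and Y.~Zhang. Non-asymptotic estimates for TUSLA algorithm for non-convex learning with applications to neural networks with ReLU activation function. \emph{IMA J. Numer. Anal.}, 44, 2024.

\bibitem{theo} D.-Y. Lim and S.~Sabanis. Polygonal unadjusted Langevin algorithms: creating stable and efficient adaptive algorithms for neural networks. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem{lr} T.~Lindvall and L.~C.~G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14, 1986.

\bibitem{lovas} A.~Lovas, I.~Lytras, M.~R\'asonyi, and S.~Sabanis. Taming neural networks with TUSLA: nonconvex learning via adaptive stochastic gradient Langevin algorithms. \emph{SIAM J. Math. Data Sci.}, 5, 2023.

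\bibitem{ln} I.~Lytras and A.~Ntousis. Error estimates for tamed Euler and randomized Euler schemes for SDEs with locally Lipschitz drift with applications to non-logconcave sampling and optimization. arXiv:2605.24937.

\bibitem{pp} G.~Pag\`es and F.~Panloup. Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds. \emph{Ann. Appl. Probab.}, 33, 2023.

\bibitem{pwa} D.~Paulin and P.~A. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.

\bibitem{pwb} D.~Paulin and P.~A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651.

\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.

\bibitem{rrt} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In \emph{Conference on Learning Theory}, 2017.

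\bibitem{rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22, 2009.

\bibitem{rs} D.~Rudolf and N.~Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli}, 24, 2018.

\bibitem{tt} D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8, 1990.

\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{wt} M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{International Conference on Machine Learning}, 2011.

\bibitem{zc} Y.~Zhou and Z.~Chen. RELTA-SGLD: relative-growth localized taming for nonconvex stochastic-gradient Langevin learning. arXiv:2607.19544.

\end{thebibliography}

\end{document}
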